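\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A short proof of the Robin-to-Dirichlet convergence of Neumann boundary optimal controls for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation in a bounded Lipschitz domain, on a finite time interval, with a Robin condition of coefficient $\alpha$ on a portion $\Gamma_1$ of the boundary of positive measure. The heat flux on the remaining portion is an unconstrained control, and the cost is a quadratic tracking functional with a positive weight on the control. Bollo, Gariboldi and Tarzia proved that, when $\alpha\to\infty$, the optimal control, the state and the adjoint state converge strongly to those of the problem with a Dirichlet condition on $\Gamma_1$. We give a short proof of their theorem, in the same norms, for square integrable source and target and an initial temperature in $H^1$ compatible with the boundary datum. The right-hand sides for which the Robin solutions converge strongly to the Dirichlet solution form a closed subspace, and two explicit choices of right-hand side show that its annihilator is zero. No weak limit is taken, and no regularity of the solutions is used beyond their variational formulations.
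\end{abstract}

\textbf{Keywords:} Heat equation, Neumann boundary control, Robin condition, Adjoint state, Strong convergence.

\section{Introduction}

We work in the setting of \cite{BGT}. Let $\Omega\subset\mathbb{R}^n$ be a bounded domain with Lipschitz boundary, divided into two disjoint measurable portions $\Gamma_1$ and $\Gamma_2$ of positive surface measure, and let $T>0$. The system $S$ and the systems $S_\alpha$, $\alpha>0$, are respectively
\[
\frac{\partial u}{\partial t}-\Delta u=g\ \text{ in }\Omega,\qquad u\big|_{\Gamma_1}=b,\qquad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\qquad u(0)=v_b,
\]
\[
\frac{\partial u}{\partial t}-\Delta u=g\ \text{ in }\Omega,\quad -\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\quad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\quad u(0)=v_b .
\]
We abbreviate $L^2(0,T;X)$ to $L^2(X)$ and use the real spaces
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},\quad Q=L^2(\Gamma_2),
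\]
\[
\mathcal{H}=L^2(H),\qquad \mathcal{Q}=L^2(Q),\qquad \mathcal{B}=L^2(L^2(\Gamma_1)),
\]
where $V_0$ carries the norm of $V$. Functions in $L^2(V)$ are regarded as elements of $\mathcal{Q}$ or $\mathcal{B}$ through their traces, and elements of $V'$ as elements of $V_0'$ by restriction. The hypotheses on the data, including a target $z_d$ and a weight $M$, are throughout
\begin{equation}\label{data}
g,z_d\in\mathcal{H},\qquad v_b\in V,\qquad b=v_b|_{\Gamma_1},\qquad M>0 .
\end{equation}
For a heat flux $q\in\mathcal{Q}$, put $L_q(t,v)=(g(t),v)_H-(q(t),v)_Q$ and
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma .
\]
The states $u_q$ of $S$ and $u_{\alpha q}$ of $S_\alpha$ are defined by the following variational equalities, understood for almost every $t$:
\begin{equation}\label{S}
\left\{\begin{array}{l}
u_q-v_b\in L^2(V_0),\quad \dot u_q\in L^2(V_0'),\quad u_q(0)=v_b,\\[2pt]
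\langle\dot u_q(t),v\rangle+a(u_q(t),v)=L_q(t,v),\quad\forall v\in V_0,
\end{array}\right.
\end{equation}
\begin{equation}\label{Sa}
\left\{\begin{array}{l}
u_{\alpha q}\in L^2(V),\quad \dot u_{\alpha q}\in L^2(V'),\quad u_{\alpha q}(0)=v_b,\\[2pt]
\langle\dot u_{\alpha q}(t),v\rangle+a_\alpha(u_{\alpha q}(t),v)=L_q(t,v)+\alpha\int_{\Gamma_1}bv\,d\gamma,\quad\forall v\in V.
\end{array}\right.
\end{equation}
The optimal controls $\overline q$ and $\overline q_\alpha$ are the minimizers over $\mathcal{Q}$ of
\begin{equation}\label{J}
J(q)=\tfrac12\|u_q-z_d\|_{\mathcal{H}}^2+\tfrac M2\|q\|_{\mathcal{Q}}^2,\qquad
J_\alpha(q)=\tfrac12\|u_{\alpha q}-z_d\|_{\mathcal{H}}^2+\tfrac M2\|q\|_{\mathcal{Q}}^2 .
\end{equation}

In \cite{GT}, the limit $\alpha\to\infty$ was studied for boundary controls of elliptic problems. For the heat equation it was studied in \cite{MT} for distributed controls and in \cite{TBG} for simultaneous distributed and boundary controls. In \cite{BT}, boundary controls of parabolic variational inequalities were treated by means of Aubin's compactness lemma. Rates for the Robin approximation of a parabolic Dirichlet problem were obtained in \cite{BER}.

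For the problems (\ref{J}), Bollo, Gariboldi and Tarzia \cite[Theorem 3.3]{BGT} proved the strong convergence of the optimal controls, the states and the adjoint states. Their proof, like those in \cite{BT,TBG}, extracts weakly convergent subsequences, identifies their limits, and then recovers strong convergence from lower semicontinuity and further energy estimates. This is done first for a fixed control and again for the optimal ones. It also pairs $\dot u_q$ with $u_{\alpha q}-u_q$, which need not vanish on $\Gamma_1$, and therefore uses $\dot u_q\in L^2(V')$, a property not contained in the formulation (\ref{S}).

Our goal is to prove the same theorem without weak convergence and without this additional regularity. The key is Proposition \ref{key}. There are two kinds of right-hand sides for which strong convergence is immediate. For a square integrable source on $\Gamma_1$, the Dirichlet solution is zero and the Robin solution is $O(\alpha^{-1/2})$. For the right-hand side produced by a function vanishing on $\Gamma_1$, the solution does not depend on $\alpha$ at all. Together, these two kinds span a dense subspace of $L^2(V')$.

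The general tools that we combine are classical. Deducing convergence from a uniform bound and convergence on a dense set is the Banach--Steinhaus principle, familiar from \cite{LR}. The $O(\alpha^{-1/2})$ bound is the usual energy estimate of the penalty method; compare \cite{Ba}. Pairing a function with its time primitive is a well-known device for proving uniqueness of weak solutions \cite{La}. Bounding the error of a control by the residual of the optimality condition, as in Lemma \ref{control}, is standard in numerical analysis \cite{Hi,TV}, and an estimate of this type is applied to a different singular limit in \cite[Lemma 7.1]{Lee}.

The rest of the paper has two sections. In Section 2, we express the states and the adjoint states through one solution operator, and we obtain the optimal controls and an error bound by completing a square. In Section 3, we prove the convergence of that operator and deduce the theorem.

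\section{Solution Operators and Optimal Controls for the Systems $\mathbf{S}$ and $\mathbf{S_\alpha}$}

Apart from elementary Hilbert space theory, we use only the following two textbook facts.

\begin{itemize}
\item[(A)] \emph{Trace and Friedrichs inequalities} \cite[Chapter 2]{Tr}. The trace operator $\gamma_0:V\to L^2(\partial\Omega)$ is bounded, and there is $\lambda_1>0$ such that $a_1(v,v)\ge\lambda_1\|v\|_V^2$ for all $v\in V$.

\item[(B)] \emph{Lions' theorem} \cite[Chapter XVIII]{DL}. Let $W$ be $V$ or $V_0$. If $y,p\in L^2(W)$ and $\dot y,\dot p\in L^2(W')$, then $y,p\in C([0,T];H)$ and
\[
\int_0^T\big(\langle\dot y,p\rangle+\langle\dot p,y\rangle\big)dt=(y(T),p(T))_H-(y(0),p(0))_H .
\]
If $c$ is a bounded coercive bilinear form on $W$, $f\in L^2(W')$ and $y_0\in H$, then exactly one such $y$ satisfies $y(0)=y_0$ and $\langle\dot y(t),v\rangle+c(y(t),v)=\langle f(t),v\rangle$ for all $v\in W$ and almost every $t$.
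\end{itemize}

To treat both systems at once, we let the index $\alpha=\infty$ stand for $S$. Thus $a_\infty=a$, $u_{\infty q}=u_q$, $J_\infty=J$ and $\overline q_\infty=\overline q$. We put $W_\alpha=V$ for $\alpha<\infty$ and $W_\infty=V_0$. Since $a=a_1$ on $V_0$, (A) shows that $a_\alpha$ is coercive on $W_\alpha$ with constant $\lambda_1\min\{1,\alpha\}$, for every $\alpha\in(0,\infty]$. By (B), for $f\in L^2(V')$ we may define $G_\alpha f$ as the solution $y$ of
\begin{equation}\label{G}
\left\{\begin{array}{l}
y\in L^2(W_\alpha),\quad\dot y\in L^2(W_\alpha'),\quad y(0)=0,\\[2pt]
\langle\dot y(t),v\rangle+a_\alpha(y(t),v)=\langle f(t),v\rangle,\quad\forall v\in W_\alpha .
\end{array}\right.
\end{equation}
The choice $v=y(t)$ gives
\begin{equation}\label{energy}
\frac12\|y(T)\|_H^2+\int_0^Ta_\alpha(y,y)\,dt=\int_0^T\langle f,y\rangle\,dt .
\end{equation}
Hence each $G_\alpha:L^2(V')\to L^2(V)$ is a bounded linear operator, and
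\begin{equation}\label{bound}
\|G_\alpha\|\le 1/\lambda_1,\qquad\forall\alpha\in[1,\infty].
\end{equation}

Because $v_b=b$ on $\Gamma_1$, subtracting $v_b$ from the state cancels the term $\alpha\int_{\Gamma_1}bv\,d\gamma$ in (\ref{Sa}). So (\ref{S}) and (\ref{Sa}) say that, for $\alpha\in(0,\infty]$,
\begin{equation}\label{u}
u_{\alpha q}=v_b+G_\alpha F_q,\qquad\text{where}\quad\langle F_q(t),v\rangle=L_q(t,v)-a(v_b,v).
\end{equation}
The map $q\mapsto F_q$ is affine and continuous from $\mathcal{Q}$ to $L^2(V')$, and it does not depend on $\alpha$.

As in \cite{BGT}, the adjoint state $p_{\alpha q}$, written $p_q$ when $\alpha=\infty$, is the solution of
\begin{equation}\label{adj}
\left\{\begin{array}{l}
p_{\alpha q}\in L^2(W_\alpha),\quad\dot p_{\alpha q}\in L^2(W_\alpha'),\quad p_{\alpha q}(T)=0,\\[2pt]
-\langle\dot p_{\alpha q}(t),v\rangle+a_\alpha(p_{\alpha q}(t),v)=(u_{\alpha q}(t)-z_d(t),v)_H,\quad\forall v\in W_\alpha .
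\end{array}\right.
\end{equation}
In terms of the time reversal $(Ry)(t)=y(T-t)$, this reads
\begin{equation}\label{p}
p_{\alpha q}=RG_\alpha R\,(u_{\alpha q}-z_d).
\end{equation}

\begin{lem}\label{control}
For each $\alpha\in(0,\infty]$, the functional $J_\alpha$ has a unique minimizer $\overline q_\alpha\in\mathcal{Q}$, and:
\begin{enumerate}
\item[i)] $M\|\overline q_\alpha-q\|_{\mathcal{Q}}\le\|p_{\alpha q}-Mq\|_{\mathcal{Q}}$ for every $q\in\mathcal{Q}$;
\item[ii)] $M\overline q_\alpha=p_{\alpha\overline q_\alpha}$ in $\mathcal{Q}$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $q\in\mathcal{Q}$ and let $C\eta=u_{\alpha,q+\eta}-u_{\alpha q}$ for $\eta\in\mathcal{Q}$. By (\ref{u}), $C\eta$ solves (\ref{G}) with $\langle f(t),v\rangle=-(\eta(t),v)_Q$, so $C:\mathcal{Q}\to\mathcal{H}$ is linear and bounded. Test this equation with $p_{\alpha q}$, test (\ref{adj}) with $C\eta$, and integrate in time. The two left-hand sides are equal by (B), since $(C\eta)(0)=p_{\alpha q}(T)=0$. Thus $(u_{\alpha q}-z_d,C\eta)_{\mathcal{H}}=-(p_{\alpha q},\eta)_{\mathcal{Q}}$, and
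\[
J_\alpha(q+\eta)=J_\alpha(q)-(p_{\alpha q}-Mq,\eta)_{\mathcal{Q}}+\tfrac12\Pi(\eta,\eta),
\]
where $\Pi(\xi,\eta)=(C\xi,C\eta)_{\mathcal{H}}+M(\xi,\eta)_{\mathcal{Q}}$ is an equivalent inner product on $\mathcal{Q}$. By the Riesz theorem there is $e\in\mathcal{Q}$ with
\begin{equation}\label{riesz}
\Pi(e,\eta)=(p_{\alpha q}-Mq,\eta)_{\mathcal{Q}},\qquad\forall\eta\in\mathcal{Q}.
\end{equation}
Then $J_\alpha(q+\eta)=J_\alpha(q+e)+\frac12\Pi(\eta-e,\eta-e)$, so $\overline q_\alpha=q+e$ is the unique minimizer. Taking $\eta=e$ in (\ref{riesz}) and using $\Pi(e,e)\ge M\|e\|_{\mathcal{Q}}^2$, we get i). If $q=\overline q_\alpha$, then $e=0$ and (\ref{riesz}) gives ii).
\end{proof}

\section{Convergence of the Optimal Control Problems when $\mathbf{\alpha\to\infty}$}

We first pass to the limit in (\ref{G}). By (\ref{u}) and (\ref{p}), this will cover both the states and the adjoint states.

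\begin{prop}\label{key}
Suppose that $f_\alpha\to f$ strongly in $L^2(V')$ when $\alpha\to\infty$, and let $y_\alpha=G_\alpha f_\alpha$ and $y=G_\infty f$. Then $(y_\alpha,\dot y_\alpha)\to(y,\dot y)$ strongly in $L^2(V)\times L^2(V_0')$.
\end{prop}

\begin{proof}
By the uniform bound (\ref{bound}), the linear subspace
\[
E=\{h\in L^2(V'):\ G_\alpha h\to G_\infty h\ \text{ strongly in }L^2(V)\}
\]
is closed. We claim that $E=L^2(V')$. Since $L^2(V')$ is the dual of the Hilbert space $L^2(V)$, it suffices to take $z\in L^2(V)$ with
\begin{equation}\label{ann}
\int_0^T\langle h,z\rangle\,dt=0,\qquad\forall h\in E,
\end{equation}
and to show that $z=0$. This is done in the first two steps.

\medskip
\textbf{Step 1.} Define $h\in L^2(V')$ by $\langle h(t),v\rangle=\int_{\Gamma_1}z(t)v\,d\gamma$. It vanishes on $V_0$, so $G_\infty h=0$. For $1<\alpha<\infty$, (\ref{energy}) and (A) give
\[
\lambda_1\|G_\alpha h\|_{L^2(V)}^2\le\|z\|_{\mathcal{B}}\|G_\alpha h\|_{\mathcal{B}}-(\alpha-1)\|G_\alpha h\|_{\mathcal{B}}^2\le\frac{\|z\|_{\mathcal{B}}^2}{4(\alpha-1)} .
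\]
Hence $h\in E$, and (\ref{ann}) reads $\|z\|_{\mathcal{B}}^2=0$. That is, $z\in L^2(V_0)$.

\medskip
\textbf{Step 2.} Let $w(t)=\int_0^tz(s)\,ds$, and now define $h\in L^2(V')$ by
\[
\langle h(t),v\rangle=(\dot w(t),v)_H+a(w(t),v).
\]
By Step 1, $w(t)\in V_0$, so $a_\alpha(w(t),v)=a(w(t),v)$ for all $v\in V$. Therefore $G_\alpha h=w$ for every $\alpha\in(0,\infty]$. Hence $h\in E$, and since $\dot w=z$, (\ref{ann}) reads
\[
0=\|z\|_{\mathcal{H}}^2+\int_0^Ta(w,\dot w)\,dt=\|z\|_{\mathcal{H}}^2+\frac12\,a(w(T),w(T)).
\]
Thus $z=0$, which proves the claim.

\medskip
\textbf{Step 3.} Since $f\in E$, (\ref{bound}) yields
\[
\|y_\alpha-y\|_{L^2(V)}\le\lambda_1^{-1}\|f_\alpha-f\|_{L^2(V')}+\|G_\alpha f-G_\infty f\|_{L^2(V)}\to0 .
\]
For $v\in V_0$, the equations (\ref{G}) give $\langle\dot y_\alpha-\dot y,v\rangle=\langle f_\alpha-f,v\rangle-a(y_\alpha-y,v)$, and so
\[
\|\dot y_\alpha-\dot y\|_{L^2(V_0')}\le\|f_\alpha-f\|_{L^2(V')}+\|y_\alpha-y\|_{L^2(V)}\to0 .\qedhere
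\]
\end{proof}

\begin{cor}\label{states}
If $q_\alpha\to q$ strongly in $\mathcal{Q}$ when $\alpha\to\infty$, then $(u_{\alpha q_\alpha},\dot u_{\alpha q_\alpha})\to(u_q,\dot u_q)$ and $(p_{\alpha q_\alpha},\dot p_{\alpha q_\alpha})\to(p_q,\dot p_q)$ strongly in $L^2(V)\times L^2(V_0')$.
\end{cor}

\begin{proof}
For the states, use (\ref{u}) and Proposition \ref{key} with $f_\alpha=F_{q_\alpha}$. It follows that $R(u_{\alpha q_\alpha}-z_d)\to R(u_q-z_d)$ in $\mathcal{H}$, and hence in $L^2(V')$. For the adjoint states, use (\ref{p}) and Proposition \ref{key} with these right-hand sides; time reversal preserves the norms involved.
\end{proof}

We can now prove \cite[Theorem 3.3]{BGT}.

\begin{thm}\label{main}
Assume (\ref{data}), and let $\overline q$ and $\overline q_\alpha$ be the minimizers of $J$ and $J_\alpha$ over $\mathcal{Q}$. When $\alpha\to\infty$, we have $\overline q_\alpha\to\overline q$ strongly in $\mathcal{Q}$, and
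\[
(u_{\alpha\overline q_\alpha},\dot u_{\alpha\overline q_\alpha})\to(u_{\overline q},\dot u_{\overline q}),\qquad
(p_{\alpha\overline q_\alpha},\dot p_{\alpha\overline q_\alpha})\to(p_{\overline q},\dot p_{\overline q})
\]
strongly in $L^2(V)\times L^2(V_0')$.
\end{thm}

\begin{proof}
By Lemma \ref{control} ii) with $\alpha=\infty$, we have $M\overline q=p_{\overline q}$ in $\mathcal{Q}$. So Lemma \ref{control} i) with $q=\overline q$ gives
\[
M\|\overline q_\alpha-\overline q\|_{\mathcal{Q}}\le\|p_{\alpha\overline q}-p_{\overline q}\|_{\mathcal{Q}}\le\|\gamma_0\|\,\|p_{\alpha\overline q}-p_{\overline q}\|_{L^2(V)} .
\]
The right-hand side tends to zero by Corollary \ref{states}, applied to the constant family $q_\alpha=\overline q$. Hence $\overline q_\alpha\to\overline q$, and the same corollary with $q_\alpha=\overline q_\alpha$ gives the remaining assertions.
\end{proof}

\begin{rem}
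The argument also gives convergence in $H$, uniformly in time. Write (\ref{energy}) on $(0,t)$ and keep its first term. This yields $\|(G_\alpha f)(t)\|_H^2\le\|f\|_{L^2(V')}^2/(2\lambda_1)$ for $\alpha\in[1,\infty]$, and $\|(G_\alpha h)(t)\|_H^2\le\|z\|_{\mathcal{B}}^2/(2(\alpha-1))$ in Step 1. The proof of Proposition \ref{key} therefore holds with $E$ defined by convergence in $L^2(V)\cap C([0,T];H)$. Consequently the states and adjoint states in Corollary \ref{states} and Theorem \ref{main} also converge in $C([0,T];H)$. For a fixed control, this recovers parts (ii) of Propositions 3.1 and 3.2 in \cite{BGT}.
\end{rem}

\end{document}
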